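# A short proof of the optimality of cross-validation in structural analysis of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferraty, Martínez-Calvo and Vieu stated that cross-validation selects an asymptotically optimal partition and asymptotically optimal bandwidths for a kernel regression estimate with functional covariate. This note gives a short proof of their theorem, based on the effect of deleting one observation from the criterion. The only outside results used are the inequalities of Bernstein and Burkholder. The argument needs no entropy condition and no smoothness of the regression operator, and it yields a rate of convergence.

**Key Words:** Functional data; Cross-validation; Asymptotic optimality; Efron–Stein inequality.

## 1 INTRODUCTION

Consider the regression model

$$Y=r(X)+\epsilon,\qquad \mathbb E(\epsilon|X)=0,$$

with a real response $Y$ and a covariate $X$ in a separable Hilbert space $(\mathcal H,\|\cdot\|)$. Ferraty, Martínez-Calvo and Vieu (n.d.), hereafter FMV, study a kernel estimate of $r$ which splits the data into cells and uses one bandwidth per cell. Their main result, Theorem 5.1, says that leave-one-out cross-validation chooses the cells and the bandwidths in an asymptotically optimal way.

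Their proof follows the route opened by Härdle and Marron (1985) and taken for functional data by Rachdi and Vieu (2007) and Ait-Saïdi et al. (2008). It uses nine lemmas and several intermediate quadratic criteria. It also relies on a variance expansion (Ferraty et al. 2007), a uniform consistency theorem (Ferraty et al. 2010), the equivalence theorem of Marron and Härdle (1986), and a combinatorial expansion of high moments.

None of these ingredients is used here. The proof rests on one observation: when the data points are deleted one at a time, the squared changes in the criterion add up to little more than the squared error of the estimate itself, after suitable centring and scaling. An Efron–Stein inequality then shows that the relevant fluctuations are roughly $(\mathrm{MISE}/n)^{1/2}$, which is negligible compared with the MISE.

The general tools are known. Deletion arguments for leave-one-out estimates go back to Rogers and Wagner (1978) and Devroye and Wagner (1979). Moment versions of the inequality of Efron and Stein (1981), and their use for statistics which bound their own increments, are developed in Boucheron et al. (2005). The closest work in method is Celisse and Mary-Huard (2018), who apply such an inequality to the leave-one-out error of nearest neighbour classifiers; see also Azadkia (2019) and Avelin and Viitasaari (2022). These three papers give absolute deviations of order $n^{-1/2}$ or larger, which may exceed the MISE, whereas a relative bound is needed here. Passing from relative moment bounds to optimality by a union bound is standard (Härdle and Marron 1985; Li 1987).

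Section 2 describes the method and Section 3 fixes notation. The results are stated in Section 4 and proved in Section 5.

## 2 THE METHODOLOGY

### 2.1 The kernel estimate

Let $(X_i,Y_i)$, $1\le i\le n$, and $(X,Y)$ be independent and identically distributed, and put $\epsilon_i=Y_i-r(X_i)$. Let $\mathcal C\subset\mathcal H$ satisfy $\mathbb P(X\in\mathcal C)=1$, and let $S=\{1,\dots,N_{\mathcal E}\}$. A structural function $\tilde\Psi:\mathcal H\to\mathcal E$ is given, together with disjoint sets $\mathcal E_s^\upsilon\subset\mathcal E$, $s\in S$, for each $\upsilon\in\Upsilon$. They define the cells

$$\mathcal C_s^\upsilon=\{x\in\mathcal C:\tilde\Psi(x)\in\mathcal E_s^\upsilon\}.$$

Let $H_n$ be a finite set of positive bandwidths. For $\theta=(\upsilon,\{h_s\}_{s\in S})$ in $\Theta_n=\Upsilon\times H_n^{N_{\mathcal E}}$, the estimate is

$$\hat r(x)=\sum_{s\in S}\frac{\sum_{i}Y_i\,\mathbb I_{\{X_i\in\mathcal C_s^\upsilon\}}K(h_s^{-1}\|X_i-x\|)}{\sum_{i}K(h_s^{-1}\|X_i-x\|)},\tag{2.1}$$

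with the usual convention $0/0=0$. The same estimate computed without $(X_j,Y_j)$ is written $\hat r^{(-j)}$.

### 2.2 The cross-validation rule

Define

$$\mathrm{CV}(\theta)=\frac1n\sum_{j=1}^n\big(Y_j-\hat r^{(-j)}(X_j)\big)^2,\qquad \mathrm{MISE}(\theta)=\mathbb E\big(\hat r(X)-r(X)\big)^2.$$

Let $\theta_{\rm CV}$ and $\theta^*$ be any minimizers over $\Theta_n$ of CV and MISE respectively. Let $\theta_{\rm CV}(\upsilon)$ and $\theta^*(\upsilon)$ be minimizers when $\upsilon$ is held fixed.

## 3 NOTATION AND TOOLS

Write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$ and $\hat\sigma_\epsilon^2=n^{-1}\sum_j\epsilon_j^2$. The letters $c$ and $C$ stand for positive constants which can change from line to line. They may depend on the order of the moment considered, but never on $n$, on $\theta$ or on the index of an observation.

Two classical inequalities will be used.

*Bernstein's inequality* (Boucheron et al. 2013, Chapter 2). If $U$ is a sum of independent variables with values in $[0,\ell]$, then for $t>0$,

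$$\mathbb P(|U-\mathbb EU|\ge t)\le2\exp\left(-\frac{t^2}{2\ell(\mathbb EU+t/3)}\right).$$

*Burkholder's inequality* (Burkholder 1966). If $1<p<\infty$ and $g_1,\dots,g_n$ are martingale differences, then, with $c$ and $C$ depending only on $p$,

$$c\Big\|\sum_i g_i\Big\|_p\le\Big\|\Big(\sum_i g_i^2\Big)^{1/2}\Big\|_p\le C\Big\|\sum_i g_i\Big\|_p.$$

Combined with the triangle inequality in $L^{p/2}$, it gives, for $p\ge2$, real numbers $\lambda_j$ and independent centred variables $U_j$,

$$\Big\|\sum_j\lambda_jU_j\Big\|_p\le C\Big(\sum_j\lambda_j^2\Big)^{1/2}\max_j\|U_j\|_p.\tag{3.1}$$

## 4 ASYMPTOTIC STUDY OF THE CRITERION

### 4.1 Assumptions

**(A.1)** For each $\theta\in\Theta_n$, $X$ belongs almost surely to the union of the cells, and points of different cells are more than $\max_sh_s$ apart.

**(A.2)** There are a function $\phi$, positive constants $c_1,c_2,c_4,c_5$ and exponents $0<\nu_1<\nu_2<1$ such that, for all $x\in\mathcal C$ and $h\in H_n$,

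$$c_1\phi(h)\le\mathbb P(\|X-x\|\le h)\le c_2\phi(h),\qquad c_4n^{-\nu_2}\le\phi(h)\le c_5n^{-\nu_1}.$$

**(A.3)** For each $p\ge1$, $\sup_{x\in\mathcal C}\mathbb E(|Y|^p|X=x)<\infty$.

**(A.4)** $K$ vanishes outside $[0,1]$, and $0<K(1)\le K(t)\le K(0)$ on $[0,1]$.

**(A.5)** $\mathrm{card}(\Theta_n)\le n^\alpha$ for some $\alpha>0$.

**(A.6)** $\mathbb E\epsilon^2>0$.

The first five conditions follow from the hypotheses of FMV's Theorem 5.1. Under their (H.1)–(H.4), $\tilde\Psi$ is uniformly continuous on the compact set $\mathcal C$ and the sets $\mathcal E_s^\upsilon$ are at distance at least $D>0$ from one another. Different cells are therefore at least some $\delta_D>0$ apart, and (H.16) requires $h_s<\delta_D$. This gives (A.1). Condition (A.2) is part of (H.10) and (H.11). Conditions (A.3), (A.4) and (A.5) follow from (H.13), (H.15) and (H.18) respectively.

Condition (A.6) replaces (H.14). That hypothesis is printed as a positive lower bound on $\mathbb E(Y^2|X=x)$, but FMV use it as a positive lower bound on $\mathbb E(\epsilon^2|X=x)$ in their Lemmas 7.4(iv) and 7.6. Read in this way, it is stronger than (A.6). Read literally, the only case it allows outside (A.6) is $\epsilon=0$ a.s., where the conclusion can fail (Remark 4.1).

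The Hölder condition (H.12) and the entropy condition (H.17) are not needed.

### 4.2 Optimality of the selected parameters

The following result contains Theorem 5.1 of FMV.

**Theorem 4.1.** *Under (A.1)–(A.6), for every $0<\kappa<\nu_1/2$,*

$$\frac{\mathrm{MISE}(\theta^*)}{\mathrm{MISE}(\theta_{\rm CV})}=1+O(n^{-\kappa})\quad a.s.$$

*In particular, this ratio tends to $1$ almost surely.*

**Remark 4.1.** Condition (A.6) cannot be dropped. Take $Y=1$ and $X$ uniform on $[0,1]\cup[2,3]$, with $\tilde\Psi$ the identity and the two intervals as cells. Let $K(t)=2-t$ on $[0,1]$, and let $H_n$ consist of $n$ equally spaced points from $n^{-1/2}$ to $4n^{-1/2}$. The printed hypotheses of FMV hold for large $n$, with $\phi(h)=h/(1+h)$.

When $h_1=h_2=h<1$, the MISE is the probability that no $X_i$ lies within $h$ of $X$, so it is between $(1-h)^n$ and $(1-h/2)^n$. At $h=n^{-1/2}$, CV vanishes outside an event of probability at most $n(1-h/2)^{n-1}$, which is summable. Almost surely, this choice is thus a minimizer of CV for all large $n$. Yet its ratio is at most $(1-2n^{-1/2})^n/(1-n^{-1/2})^n$, which tends to $0$.

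### 4.3 Further asymptotics

The same proof gives Theorems 5.2 and 5.3 of FMV.

**Theorem 4.2.** *Under (A.1)–(A.6), for every $0<\kappa<\nu_1/2$, almost surely and uniformly in $\upsilon\in\Upsilon$,*

$$\frac{\mathrm{MISE}(\theta^*(\upsilon))}{\mathrm{MISE}(\theta_{\rm CV}(\upsilon))}=1+O(n^{-\kappa}),\qquad\frac{\mathrm{CV}(\theta_{\rm CV}(\upsilon))-\hat\sigma_\epsilon^2}{\mathrm{MISE}(\theta^*(\upsilon))}=1+O(n^{-\kappa}).$$

## 5 PROOFS OF THE RESULTS OF SECTION 4

Throughout this section (A.1)–(A.6) hold, and $n$ exceeds a threshold which does not depend on $\theta$. Put $M=M(\theta)=n\,\mathrm{MISE}(\theta)$.

### 5.1 Proof of Theorems 4.1 and 4.2

Let

$$\eta_n=\max_{\theta\in\Theta_n}\left|\frac{\mathrm{CV}(\theta)-\hat\sigma_\epsilon^2}{\mathrm{MISE}(\theta)}-1\right|.$$

By Lemma 5.1 below, each term in this maximum has $p$-th moment at most $CnM^{-p/2}\le Cn^{1-p\nu_1/2}$. Markov's inequality and (A.5) give

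$$\mathbb P(\eta_n>n^{-\kappa})\le Cn^{\alpha+1-p(\nu_1/2-\kappa)}.$$

This is summable when $p$ is large. By the Borel–Cantelli lemma, almost surely $\eta_n\le n^{-\kappa}$ for all large $n$.

Let $\hat\theta$ and $\bar\theta$ minimize CV and MISE over the same subset of $\Theta_n$. If $\eta_n<1$, then

$$(1-\eta_n)\mathrm{MISE}(\bar\theta)\le(1-\eta_n)\mathrm{MISE}(\hat\theta)\le\mathrm{CV}(\hat\theta)-\hat\sigma_\epsilon^2\le\mathrm{CV}(\bar\theta)-\hat\sigma_\epsilon^2\le(1+\eta_n)\mathrm{MISE}(\bar\theta).$$

The whole of $\Theta_n$ gives Theorem 4.1, and the subsets $\{\upsilon\}\times H_n^{N_{\mathcal E}}$ give Theorem 4.2. □

### 5.2 A symmetric form of the estimate

From now on $\theta$ is fixed. For $x\in\mathcal C_s^\upsilon$ and $x'$ in any cell, set

$$k(x,x')=\frac{K(h_s^{-1}\|x-x'\|)}{n\phi(h_s)}.$$

By (A.1), $k$ vanishes when its arguments lie in different cells, so $k$ is symmetric. For the same reason, only the term of (2.1) indexed by the cell of $x$ can be nonzero, and its indicators can be dropped. Hence, almost surely,

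$$\hat r(x)=\sum_iw_i(x)Y_i,\qquad w_i(x)=\frac{k(x,X_i)}{\sum_lk(x,X_l)},\tag{5.1}$$

and likewise for every subsample. With $a=c_1K(1)$ and $b=c_2K(0)$, conditions (A.2) and (A.4) give

$$0\le k\le Cn^{\nu_2-1},\qquad a\le n\,\mathbb Ek(x,X)\le b,\qquad n^2\,\mathbb E\big(k(x,X)^2\big)\ge cn^{\nu_1}.\tag{5.2}$$

Take $n\ge4$ so large that $k\le\min(1,a/4)$.

By (A.3), $r$ is bounded on $\mathcal C$. Given the covariates, the $\epsilon_i$ are independent and centred, with bounded moments of each order. Each estimate of the form (5.1) is either zero or a convex combination of responses, with weights determined by the covariates. Its absolute value is therefore at most $\max_i|Y_i|$, and its second moment given the covariates is at most $C$.

Write $k_{ij}=k(X_i,X_j)$ for $i\ne j$, put $k_{jj}=0$, and let

$$W_j=\sum_ik_{ij},\qquad\xi_{ij}=k_{ij}\big(Y_i-r(X_j)\big),\qquad e_j=\hat r^{(-j)}(X_j)-r(X_j).$$

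Thus $W_je_j=\sum_i\xi_{ij}$. The proof deals with three statistics,

$$A=\sum_je_j^2,\qquad B=\sum_j\epsilon_je_j,\qquad V=\sum_{i,j}\xi_{ij}^2.$$

Since $Y_j-\hat r^{(-j)}(X_j)=\epsilon_j-e_j$, and $e_j$ does not involve $Y_j$,

$$n\big(\mathrm{CV}(\theta)-\hat\sigma_\epsilon^2\big)=A-2B,\qquad\mathbb EB=0.\tag{5.3}$$

Finally, let $G$ be the event that $a/2\le W_j\le2b$ for all $j$. It depends on the covariates only. Given $X_j$, the variable $W_j$ is a sum of independent terms in $[0,Cn^{\nu_2-1}]$, and its mean lies in $[3a/4,b]$. Bernstein's inequality with $t=a/4$ yields

$$\mathbb P(G^c)\le2n\exp(-cn^{1-\nu_2}).\tag{5.4}$$

### 5.3 Technical lemmas

Lemma 5.1 is deduced from the three lemmas after it, whose proofs are independent of one another.

#### 5.3.1 Statement and proof of Lemma 5.1

**Lemma 5.1.** *One has $M\ge cn^{\nu_1}$ and, for every $p\ge2$,*

$$\big\|n\big(\mathrm{CV}(\theta)-\hat\sigma_\epsilon^2\big)-M\big\|_p\le Cn^{1/p}M^{1/2}.$$

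*Proof.* Lemma 5.2 gives $cn^{\nu_1}\le\mathbb E(A+V)\le C(1+M)$. For large $n$ it follows that $M\ge cn^{\nu_1}\ge1$ and $\mathbb E(A+V)\le CM$.

Let $u=(1+\|A+V\|_p)^{1/2}$, which is finite by (A.3). Lemmas 5.3 and 5.4 give

$$\|F-\mathbb EF\|_p\le Cn^{1/(2p)}u,\qquad F\in\{A,B,V\}.\tag{5.5}$$

Using this for $A$ and $V$,

$$u^2\le CM+Cn^{1/(2p)}u\le CM+Cn^{1/p}+u^2/2,$$

so that $u^2\le Cn^{1/p}M$. The right-hand side of (5.5) is therefore at most $Cn^{1/p}M^{1/2}$. Moreover $|\mathbb EA-M|\le CM^{1/2}$ by Lemma 5.2(i). The claim now follows from (5.3). □

#### 5.3.2 Statement and proof of Lemma 5.2

**Lemma 5.2.** *The means of $A$ and $V$ satisfy*

*(i) $|(\mathbb EA)^{1/2}-M^{1/2}|\le C$;*

*(ii) $cn^{\nu_1}\le\mathbb EV\le C(1+\mathbb EA)$.*

*Proof of item (i).* Since the observations are independent and identically distributed, $\mathbb EA=n\|\hat r^{(-n)}(X)-r(X)\|_2^2$. From (5.1),

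$$\hat r(X)-\hat r^{(-n)}(X)=w_n(X)\big(Y_n-\hat r^{(-n)}(X)\big),$$

and this remains true when a denominator vanishes. Given $X,X_1,\dots,X_n$, the last factor has second moment at most $C$. The weights $w_i(X)$ are nonnegative and identically distributed, with sum at most $1$, so $\mathbb E(w_n(X)^2)\le\mathbb Ew_n(X)\le1/n$. Thus $\|\hat r(X)-\hat r^{(-n)}(X)\|_2\le Cn^{-1/2}$, and (i) follows from the triangle inequality.

*Proof of item (ii).* Conditioning on $X_1,X_2$, and then using (5.2) and (A.6),

$$\mathbb EV=n(n-1)\,\mathbb E\Big(k_{12}^2\big(\epsilon_1+r(X_1)-r(X_2)\big)^2\Big)\ge n(n-1)\,\mathbb E(k_{12}^2\epsilon_1^2)\ge cn^{\nu_1}.$$

Given $X_j$, the variables $\xi_{ij}$, $i\ne j$, are independent with a common mean. Hence $\mathbb E(\xi_{ij}\xi_{lj})\ge0$ for $i\ne l$, and

$$\mathbb EV\le\sum_j\mathbb E\Big(\sum_i\xi_{ij}\Big)^2=\sum_j\mathbb E(W_j^2e_j^2)\le4b^2\,\mathbb EA+Cn^3\,\mathbb P(G^c).$$

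The last step uses $W_j\le n$ and $\mathbb E(e_j^2|X_1,\dots,X_n)\le C$ on $G^c$. The final term is bounded by (5.4). □

#### 5.3.3 Statement and proof of Lemma 5.3

For $F\in\{A,B,V\}$, let $F^{(i)}$ be the same statistic computed from the sample without $(X_i,Y_i)$, with the function $k$ unchanged. Put

$$J(F)=\Big(\sum_i\big(F-F^{(i)}\big)^2\Big)^{1/2}.$$

**Lemma 5.3.** *For $p\ge2$ and $F\in\{A,B,V\}$,*

$$\|J(F)\|_p\le Cn^{1/(2p)}\big(1+\|A+V\|_p\big)^{1/2}.$$

*Proof.* In Steps 1 to 3, sums over $j$ exclude $j=i$.

*Step 1: the increments.* Put $t_{ij}=1/(W_j-k_{ij})$ on $G$ and $t_{ij}=0$ on $G^c$, so that $0\le t_{ij}\le4/a$. On $G$, deleting observation $i$ changes $e_j$ into

$$\frac{W_je_j-\xi_{ij}}{W_j-k_{ij}}=e_j-d_{ij},\qquad\text{where }d_{ij}=t_{ij}(\xi_{ij}-k_{ij}e_j).$$

Therefore, on $G$,

$$\begin{aligned}
A-A^{(i)}&=e_i^2+2\sum_je_jd_{ij}-\sum_jd_{ij}^2,\\
B-B^{(i)}&=\epsilon_ie_i+\sum_jt_{ij}\xi_{ij}\epsilon_j-\sum_jt_{ij}k_{ij}\epsilon_je_j,\\
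V-V^{(i)}&=\sum_j(\xi_{ij}^2+\xi_{ji}^2).
\end{aligned}\tag{5.6}$$

*Step 2: the one sum where cancellation matters.* Define

$$\zeta_i=\frac{\sum_jt_{ij}\xi_{ij}\epsilon_j}{\big(\sum_j\xi_{ij}^2\big)^{1/2}},\qquad\Lambda=1+\max_i\big(|\epsilon_i|+|\zeta_i|\big).$$

Given the covariates and $Y_i$, the numbers $t_{ij}$ and $\xi_{ij}$ are fixed, while the $\epsilon_j$, $j\ne i$, are independent and centred. Applying (3.1) conditionally gives $\|\zeta_i\|_m\le C$ for each $m\ge2$. Bounding a maximum of $m$-th powers by their sum,

$$\|\Lambda\|_m\le Cn^{1/m}.\tag{5.7}$$

*Step 3: a pointwise bound on $G$.* Let

$$q_i=\Big(e_i^2+\sum_j\big(k_{ij}e_j^2+\xi_{ij}^2+\xi_{ji}^2\big)\Big)^{1/2}.$$

Every $|Y_l|$ and every $|e_l|$ is at most $C\Lambda$. Hence $|\xi_{ij}|$, $|\xi_{ji}|$ and $|d_{ij}|$ are at most $C\Lambda k_{ij}$. Also $k_{ij}\le1$ and, by symmetry of $k$, $\sum_jk_{ij}=W_i\le2b$. It follows that

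$$q_i\le C\Lambda,\qquad\sum_jd_{ij}^2\le Cq_i^2,\qquad\sum_jk_{ij}|e_j|\le Cq_i,\qquad\Big|\sum_jt_{ij}\xi_{ij}\epsilon_j\Big|\le\Lambda q_i.$$

The third bound is the Cauchy–Schwarz inequality, and the fourth comes from $|\zeta_i|\le\Lambda$. Each line of (5.6) therefore satisfies

$$|F-F^{(i)}|\le C\Big(q_i^2+\Lambda q_i+\Lambda\sum_jk_{ij}|e_j|\Big)\le C\Lambda q_i.$$

Since $\sum_iq_i^2\le(1+2b)A+2V$ on $G$,

$$J(F)\le C\Lambda(A+V)^{1/2}\quad\text{on }G.$$

*Step 4: integration.* Whether or not $G$ occurs, $|F|$ and $|F^{(i)}|$ are at most $Cn^2\Lambda^2$, so $J(F)\le Cn^3\Lambda^2$. By Hölder's inequality,

$$\|J(F)\|_p\le C\|\Lambda\|_{2p}\,\|A+V\|_p^{1/2}+Cn^3\,\|\Lambda\|_{4p}^2\,\mathbb P(G^c)^{1/(2p)}.$$

The lemma follows from (5.7) and (5.4). □

#### 5.3.4 Statement and proof of Lemma 5.4

The last lemma is a deletion form of the moment Efron–Stein inequality (compare Boucheron et al. 2005). No novelty is claimed for it.

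**Lemma 5.4.** *Let $p\ge2$, and let $F,F^{(1)},\dots,F^{(n)}\in L^p$ be functions of independent variables $Z_1,\dots,Z_n$, where $F^{(i)}$ does not depend on $Z_i$. Define $J(F)$ as above. Then*

$$\|F-\mathbb EF\|_p\le C\|J(F)\|_p,$$

*with $C$ depending only on $p$.*

*Proof.* Let $p'=p/(p-1)$, and let $g$ be a function of $Z_1,\dots,Z_n$ with $\|g\|_{p'}\le1$. The martingale differences

$$g_i=\mathbb E(g|Z_1,\dots,Z_i)-\mathbb E(g|Z_1,\dots,Z_{i-1})$$

add up to $g-\mathbb Eg$. Integrating $g_i$ over $Z_i$ alone gives zero, so $\mathbb E(F^{(i)}g_i)=0$. By the inequalities of Cauchy–Schwarz, Hölder and Burkholder,

$$\mathbb E\big((F-\mathbb EF)g\big)=\sum_i\mathbb E\big((F-F^{(i)})g_i\big)\le\|J(F)\|_p\,\Big\|\Big(\sum_ig_i^2\Big)^{1/2}\Big\|_{p'}\le C\|J(F)\|_p.$$

Taking the supremum over $g$ ends the proof. □

## REFERENCES

Ait-Saïdi, A., Ferraty, F., Kassa, R., and Vieu, P. (2008), "Cross-validated estimations in the single-functional index model," *Statistics*, 42, 475–494.

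Avelin, B., and Viitasaari, L. (2022), "Concentration inequalities for leave-one-out cross validation," arXiv:2211.02478.

Azadkia, M. (2019), "Optimal choice of $k$ for $k$-nearest neighbor regression," arXiv:1909.05495.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005), "Moment inequalities for functions of independent random variables," *Annals of Probability*, 33, 514–560.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford: Oxford University Press.

Burkholder, D. L. (1966), "Martingale transforms," *Annals of Mathematical Statistics*, 37, 1494–1504.

Celisse, A., and Mary-Huard, T. (2018), "Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier," *Journal of Machine Learning Research*, 19(58), 1–54.

Devroye, L., and Wagner, T. J. (1979), "Distribution-free inequalities for the deleted and holdout error estimates," *IEEE Transactions on Information Theory*, 25, 202–207.

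Efron, B., and Stein, C. (1981), "The jackknife estimate of variance," *Annals of Statistics*, 9, 586–596.

Ferraty, F., Laksaci, A., Tadj, A., and Vieu, P. (2010), "Rate of uniform consistency for nonparametric estimates with functional variables," *Journal of Statistical Planning and Inference*, 140, 335–352.

Ferraty, F., Martínez-Calvo, A., and Vieu, P. (n.d.), "Theoretical advances for cross-validation procedures in structural analysis of functional data," technical report, math.univ-toulouse.fr/~staph/ThresholdingInNPFR-Appendix-1.pdf.

Ferraty, F., Mas, A., and Vieu, P. (2007), "Nonparametric regression on functional data: inference and practical aspects," *Australian & New Zealand Journal of Statistics*, 49, 267–286.

Härdle, W., and Marron, J. S. (1985), "Optimal bandwidth selection in nonparametric regression function estimation," *Annals of Statistics*, 13, 1465–1481.

Li, K.-C. (1987), "Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set," *Annals of Statistics*, 15, 958–975.

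Marron, J. S., and Härdle, W. (1986), "Random approximations to some measures of accuracy in nonparametric curve estimation," *Journal of Multivariate Analysis*, 20, 91–113.

Rachdi, M., and Vieu, P. (2007), "Nonparametric regression for functional data: automatic smoothing parameter selection," *Journal of Statistical Planning and Inference*, 137, 2784–2801.

Rogers, W. H., and Wagner, T. J. (1978), "A finite sample distribution-free performance bound for local discrimination rules," *Annals of Statistics*, 6, 506–514.
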